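# A local criterion for the feature representation of quantum kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum kernel machine scales well with the number of data when each state can be measured separately and replaced by a short feature vector. Such features are known for kernels built from small reduced density matrices, and they do not exist for the fidelity kernel. We determine which kernels have them, among all positive semidefinite kernels $Q(\rho,\sigma)=\mathrm{Tr}[W(\rho\otimes\sigma)]$ on $n$ qubits with $\|W\|\le1$. The features are required to work for all states. Features of polynomial dimension, measurable from polynomially many copies, exist at every inverse-polynomial accuracy if and only if an explicit operator attached to each pure state has only polynomially many eigenvalues above every inverse-polynomial threshold. Otherwise, even interactive protocols with classical communication need superpolynomially many copies. As an application, the overlap of reduced density matrices, averaged over random subsystems of about $n^{0.99}$ qubits, has polynomial features, although a single such subsystem does not. Our bounds concern dimension and copies, with large exponents. They do not bound circuit size.

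## I. Introduction

The quantum kernel method (QKM) learns from the pairwise similarities of $M$ quantum states. Estimating these one at a time takes order $M^2$ experiments. Classical kernel methods avoid the corresponding cost through explicit features, and Bochner's theorem tells us which kernels have random Fourier features [1].

Nakaji, Tezuka and Yamamoto [2] brought this approach to quantum kernels built from reduced density matrices (RDMs), which had been introduced to restore generalization [3,4]. Their deterministic and random quantum features are measured on each state separately, and they work for any data encoding. They asked whether good quantum kernels exist outside the RDM construction, and they proposed the existence of features as a design requirement for new kernels. To apply this requirement, one needs to know which kernels meet it.

Earlier work gives answers in special cases. Separate measurements need $\Omega(2^{n/2})$ copies to estimate the fidelity kernel [5]. For overlaps $|\langle\psi|O|\phi\rangle|^2$, the cost is characterized by norms of $O$ [6]. Fourier features have been studied for particular encodings of classical inputs [7,8]. Another line of work starts from a measurement implementable by local operations and classical communication (LOCC), or one with positive partial transpose. It includes covering nets [9] and limits on fingerprinting [10] for restricted LOCC, and recent de Finetti theorems for general LOCC [11,12]. For a kernel specified by a joint measurement, however, the existence of such an implementation is itself the question.

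Our main contribution is a necessary and sufficient condition for every kernel that is the expectation of a bounded observable on $\rho\otimes\sigma$. We count the directions in which the kernel responds appreciably to a small change of a pure state, and call this number the *local rank*. It is not hard to see that a large local rank obstructs features. We prove that it is the only obstruction. The optimal feature dimension is bounded below and above by the local rank at polynomially related thresholds, with a factor polynomial in $n$ and the inverse accuracy in the upper bound.

The criterion also yields new kernels with features. The construction in [2] has polynomial size when the RDMs have $O(\log n)$ qubits. We show that averaging over random subsystems raises this limit to $n^{1-\Omega(1)}$ qubits, and that the new limit is sharp.

Section II fixes the setting, and Section III introduces the local rank. Section IV states the criterion, Section V applies it to random subsystems, and Section VI discusses what remains open. The proofs are in the appendices.

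## II. Conventional feature representations

### A. Preliminary

Let $d=2^n$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_p$ for the Schatten norms. Throughout, $0<\epsilon\le1$.

**Definition 1.** A *bounded bilinear kernel* is a positive semidefinite kernel on the set of all $n$-qubit states of the form
$$Q(\rho,\sigma)=\mathrm{Tr}[W(\rho\otimes\sigma)],\qquad W=W^\dagger,\quad \|W\|\le1 .$$

Such a kernel can be estimated by $O(\epsilon^{-2})$ joint measurements of $W$. The class contains the fidelity kernel, and it contains the inner product kernels of [2] once their weights are normalized.

By positive semidefiniteness, $W=\sum_{\mu=1}^{d^2}A_\mu\otimes A_\mu$ with Hermitian $A_\mu$. Define the complex linear maps
$$F(X)=(\mathrm{Tr}A_\mu X)_\mu,\qquad A(v)=\sum_\mu v_\mu A_\mu .$$
Then $Q(\rho,\sigma)=F(\rho)^TF(\sigma)$ and $A(F(X))=\mathrm{Tr}_2[W(I\otimes X)]$.

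**Definition 2.** An *$\epsilon$-feature map of dimension $D$* is a function $z$ from states to $\mathbf R^D$ such that
$$|z(\rho)^Tz(\sigma)-Q(\rho,\sigma)|\le\epsilon\quad\text{for all }\rho,\sigma. \tag{1}$$
The kernel has *measurable $\epsilon$-features* with $t$ copies and failure probability $\delta$ if one fixed measurement on $t$ copies, with outcomes in $\mathbf R^D$, has the following property. For any two states, its independent outcomes satisfy the inequality in (1) except with probability $\delta$.

### B. Issues of the conventional features

For an RDM on a set $\mathbf q$ of qubits, the deterministic features of [2] are its $4^{|\mathbf q|}$ Pauli expectation values. For a sum over many subsystems, [2] proposes sampling the subsystems. This leaves the exponential dependence on $|\mathbf q|$. It also does not tell us whether that dependence belongs to the kernel or only to the construction.

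## III. Local rank of a quantum kernel

**Definition 3.** For a unit vector $\psi$, let
$$\mathcal E(\psi)=\sum_\mu A_\mu|\psi\rangle\langle\psi|A_\mu .$$
The *local rank* $m(\theta)$ is the maximum, over $\psi$, of the number of eigenvalues of $\mathcal E(\psi)$ that exceed $\theta$.

Since $\langle\phi|\mathcal E(\psi)|\phi'\rangle=\langle\phi\otimes\psi|W|\psi\otimes\phi'\rangle$, this operator depends only on $W$, and $0\le\mathcal E(\psi)\le I$. It equals $\mathcal J_\psi^\dagger\mathcal J_\psi$, where
$$\mathcal J_\psi\phi=F(|\phi\rangle\langle\psi|)$$
describes the first-order response of $F$ at $\psi$. The singular value decomposition and duality therefore give, for complex $X$ and $v$,
$$|F(X)|\le\|X\|_1,\qquad \|A(v)\|\le|v|. \tag{2}$$

For the fidelity kernel, $\mathcal E(\psi)=I$, so $m(\theta)=d$ for $\theta<1$. For a single RDM kernel, $\mathcal E(\psi)=I_{\mathbf q}\otimes\mathrm{Tr}_{\mathbf q}|\psi\rangle\langle\psi|$, whose rank is at most $4^{|\mathbf q|}$.

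## IV. Feature representation of bounded bilinear kernels

### A. Kernels with small local rank

Put
$$m_\epsilon=1+m(c_0\epsilon^4/n^{10}),$$
where $c_0>0$ is a sufficiently small absolute constant. Our main theorem turns this local count into a bound on the whole feature set.

**Theorem 1.** *Let $Q$ be a bounded bilinear kernel. If $\mathcal X$ is a set of states with $|F(\sigma)-F(\sigma')|>\epsilon$ for all distinct $\sigma,\sigma'\in\mathcal X$, then*
$$\log|\mathcal X|\le m_\epsilon\,\mathrm{poly}(n,1/\epsilon).$$
*The polynomial is independent of $Q$.*

The proof is in Appendix A. There are two difficulties. The responsive directions change from state to state, and the remaining directions, though individually weak, are exponentially numerous.

We apply to $F(\sigma)$ a sequence of small regularization steps, each of which contracts the weak directions. The composite map need not have low degree. However, if the whole sequence is stored in an auxiliary quantum state, one polynomial of low degree in that state can play the same role. Its estimator has a small total variance on $m_\epsilon\,\mathrm{poly}(n,1/\epsilon)$ copies, and a dimension count finishes the proof. The auxiliary state is only a device in the argument and is never prepared.

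**Corollary 1.** *Every bounded bilinear kernel has an $\epsilon$-feature map of dimension*
$$D=m_\epsilon\,\mathrm{poly}(n,1/\epsilon).$$
*It also has measurable $\epsilon$-features of this dimension, with failure probability $\delta$ and*
$$t=m_\epsilon^2\,\mathrm{poly}(n,1/\epsilon,\log(1/\delta)).$$

See Appendix B. Replacing $\delta$ by $\delta/M^2$ gives all entries of an $M\times M$ Gram matrix with a number of copies nearly linear in $M$. A random projection then reduces the dimension to $O(\epsilon^{-2}\log(M/\delta))$, with error $O(\epsilon)$.

### B. Kernels with large local rank

**Theorem 2.** *Let $Q$ be a bounded bilinear kernel with $m'=m(16\epsilon)-1\ge1$.*

*(a) Every $\epsilon$-feature map has dimension at least $m'$.*

*(b) If $m'\ge\epsilon^{-2}$, every LOCC protocol that estimates $Q(\rho,\sigma)$ within $\epsilon$ with probability $2/3$, for all pairs, uses $\Omega(\sqrt{m'})$ copies. Interaction and collective measurements on each side are allowed.*

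*(c) There is a distribution of states with the following property. For a target drawn from the Gaussian process with covariance $Q$, every predictor based on $M$ labeled states has mean squared test error at least $4\epsilon(1-M/m')$.*

The proof, in Appendix C, finds a weighted copy of the inner product of $\mathbf C^{m'}$ inside $Q$. Part (b) then reduces to [5].

### C. Summary and discussion on the criterion

**Corollary 2.** *For a sequence of bounded bilinear kernels on $n$ qubits, the following are equivalent.*

1. *$m(\theta)\le\mathrm{poly}(n,1/\theta)$ for all $\theta\in(0,1]$.*
2. *For all $\epsilon$, there are $\epsilon$-feature maps of dimension $\mathrm{poly}(n,1/\epsilon)$.*
3. *For all $\epsilon$, there are measurable $\epsilon$-features with $D,t\le\mathrm{poly}(n,1/\epsilon)$ and $\delta=1/3$.*
4. *For all $\epsilon$, the kernel can be estimated within $\epsilon$ by LOCC on $\mathrm{poly}(n,1/\epsilon)$ copies.*

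Indeed, Corollary 1 gives $1\Rightarrow2$ and $1\Rightarrow3$. The implication $3\Rightarrow4$ is immediate, and Theorem 2 gives $2\Rightarrow1$ and $4\Rightarrow1$.

Suppose a kernel generalizes on every data distribution, in the sense that $\mathrm{poly}(n,1/\epsilon)$ samples give error $\epsilon$ for the Gaussian target. Theorem 2(c) then implies condition 1. Within our class, this form of generalization forces the existence of features.

The RDM construction is also universal among kernels satisfying the criterion, provided its channel may act on several copies. Take the measurement of Corollary 1 with $\delta=\epsilon$; its outcomes satisfy $|z|\le2$. Let a channel $\Phi$ perform it and output $|i,\pm\rangle$ with probability $(1\pm z_i/2)/(2D)$. Then
$$Q(\rho,\sigma)=8D^2\,\mathrm{Tr}[\Phi(\rho^{\otimes t})\Phi(\sigma^{\otimes t})]-4D+O(\epsilon),$$
and the output has $O(\log(n/\epsilon))$ qubits.

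Finally, the threshold in Theorem 1 has to decrease with $n$. Split $n=\ell^2$ qubits into $\ell$ equal blocks, and let $F(\rho)$ be the average of the block RDMs. On states $\phi^{\otimes\ell}$ this gives the fidelity kernel, so at least $2^\ell-1$ features are needed for $\epsilon<1/16$. The nonzero eigenvalues of $\mathcal E(\psi)$ are those of the form $v\mapsto|A(v)\psi|^2$. Terms within one block contribute operator norm at most $1/\ell$, and the cross terms contribute Hilbert–Schmidt norm at most $1$. Thus $m(\theta)\le(\theta-1/\ell)^{-2}$ for $\theta>1/\ell$.

## V. Kernels with random subsystems

Let $\mathbf q$ contain each qubit independently with probability $\alpha\in(0,1)$, and consider
$$Q_\alpha(\rho,\sigma)=\mathbf E_{\mathbf q}\,\mathrm{Tr}[\rho^{(\mathbf q)}\sigma^{(\mathbf q)}].$$
This is an inner product kernel of the type in [2], with subsystems of about $\alpha n$ qubits.

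**Theorem 3.** *Let $g=\log n/\log(1/\alpha)$. The kernel $Q_\alpha$ has an $\epsilon$-feature map and measurable $\epsilon$-features, for $\delta=1/3$, with*
$$D,\ t\le(2n/\epsilon)^{O(1+g)} .$$
*At $\epsilon=1/(32n)$, every feature map has dimension at least $\sum_{1\le w\le g}\binom nw$. Consequently, $Q_\alpha$ satisfies the conditions of Corollary 2 if and only if $\alpha\le n^{-\Omega(1)}$.*

The proof is in Appendix D. For $\alpha=n^{-0.01}$, a typical term of the average needs $2^{\Omega(n^{0.99})}$ features by Theorem 2(a), while the average needs polynomially many. For every fixed $\alpha\in(0,1)$, the optimal dimension at $\epsilon=1/(32n)$ is $n^{\Theta(\log n)}$. Omitting a random one percent of the qubits from the fidelity kernel therefore lowers the dimension from exponential to quasipolynomial.

The observable defining this kernel has a partial transpose of norm $(1+\alpha)^n$. Results that assume a bounded partial transpose do not apply to it directly.

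## VI. Discussion

For bounded bilinear kernels, features valid on all states exist exactly when the local rank is small. A proposed kernel can thus be assessed through the output spectra of one completely positive map, without first finding its features.

Three limitations remain. First, our polynomial exponents are large, and the measurement in Corollary 1 may need exponentially many gates. Efficient circuits for the features of $Q_\alpha$ would be of particular interest. Second, the copy complexity lies between the square root and the square of the local rank, up to the stated factors and thresholds. Third, for a restricted data family the criterion is sufficient, but it need not be necessary. The same holds for a nonlinear kernel written as a bounded bilinear kernel on tensor powers.

## Appendix A: Proof of Theorem 1

The proof uses several standard devices: the proximal point method [13], the Hoeffding decomposition of symmetric observables [14], a Hilbert–Schmidt inequality of Araki–Yamagami type [15], two-norm estimates in the style of Lasota and Yorke [16], and truncation in an auxiliary variable as in [17]. We prove the versions we need.

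Fix
$$p=2n+1,\quad k=n^2,\quad \kappa=2p(n+1)^2,\quad B=2\kappa^2,\quad \tau=\frac{\epsilon^2}{16k},\quad \sqrt\theta=\frac{\tau}{8\kappa}.$$
For small $c_0$ we have $\theta\ge c_0\epsilon^4/n^{10}$. Write $m=m_\epsilon\ge1$. Each $\mathcal J_\psi$ is then the sum of a map of norm at most $\sqrt\theta$ and a contraction of rank at most $m$.

### 1. Counting and estimation

**Lemma 1.** *Let $\Psi_x\in\mathbf C^{\mathcal D}$, for $x$ in a finite set $\mathcal X$, be unit vectors. Let $g_x$ be real vectors at mutual distance at least $a>0$. If Hermitian operators $O_\mu$ satisfy*
$$\sum_\mu|(O_\mu-g_{x,\mu})\Psi_x|^2\le a^2/4\quad\text{for all }x,$$
*then $|\mathcal X|\le4\mathcal D$.*

*Proof.* Let $V$ have columns $\Psi_x$. Put $S=\sqrt{V^\dagger V}$, $G_\mu=\mathrm{diag}_x(g_{x,\mu})$ and $E_\mu=O_\mu V-VG_\mu$, padding with zeros to make all matrices square. In singular bases of $V$, with singular values $s_i$ and the index $\mu$ suppressed,
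$$s_iE_{ij}-s_j\overline{E_{ji}}=(s_j^2-s_i^2)G_{ij}.$$
Hence $\|[S,G_\mu]\|_2^2\le2\|E_\mu\|_2^2$. Summing over $\mu$ gives
$$a^2\sum_{x\ne y}|S_{xy}|^2\le a^2|\mathcal X|/2 .$$
Since $\|S\|_2^2=|\mathcal X|$ and $0\le S_{xx}\le1$, we obtain $|\mathcal X|/2\le\mathrm{Tr}S\le\sqrt{\mathcal D|\mathcal X|}$. ∎

Given a unit vector $b$ in a space $\mathcal H$, an orthonormal basis $\{|l\rangle\}$ of $b^\perp$, and $r>0$, set
$$\varrho(\xi)=|b\rangle\langle b|+r\sum_l\xi_l|b\rangle\langle l|. \tag{A1}$$
For a string $\beta=(l_1,\dots,l_s)$, write $\xi_\beta=\xi_{l_1}\cdots\xi_{l_s}$ and $|\beta|=s$. We always expand polynomials in $\xi$ with coefficients symmetric under permutations of $\beta$.

**Lemma 2.** *Let $f$ be a real vector-valued polynomial of degree at most $L$ on the Hermitian operators on $\mathcal H$, extended to complex arguments. There are Hermitian operators $O_\mu$ on $\mathcal H^{\otimes L}$ such that, for every $b$, writing $f(\varrho(\xi))=\sum_\beta f_\beta\xi_\beta$,*
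$$\sum_\mu\big|\big(O_\mu-f_\mu(|b\rangle\langle b|)\big)b^{\otimes L}\big|^2=\sum_{s=1}^L\binom Ls^{-1}r^{-2s}\sum_{|\beta|=s}|f_\beta|^2 .$$

*Proof.* It suffices to treat one component. Its homogeneous part of degree $s$ is the expectation of a Hermitian operator on $s$ copies. Pad these operators with identities, add them and symmetrize. The result $O$ satisfies $\mathrm{Tr}\,O\varrho^{\otimes L}=f(\varrho)$ whenever $\mathrm{Tr}\varrho=1$.

The vector $Ob^{\otimes L}$ is symmetric. It is therefore an orthogonal sum, over subsets of the copies, of terms with a symmetric tensor $y_s\in(b^\perp)^{\otimes s}$ on the subset and $b$ elsewhere, where $s$ is the size of the subset. Pairing with $(\langle b|+r\sum_l\xi_l\langle l|)^{\otimes L}$ shows that the coefficient tensor of degree $s$ is $r^s\binom Ls y_s$. Both sides of the claim equal $\sum_{s\ge1}\binom Ls|y_s|^2$. ∎

### 2. The regularization sequence

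Define $N(\lambda)=F(A(\lambda)^p)$. On real vectors, it is the gradient of the convex function $\mathrm{Tr}A(\lambda)^{p+1}/(p+1)$.

Given a state $\sigma$, put $X_0=\sigma$ and $u_0=F(\sigma)$. For $j=1,\dots,k$, define real $\lambda_j$ and then $X_j,u_j$ by
$$\tau\lambda_j+N(\lambda_j)=u_{j-1},\qquad X_j=A(\lambda_j)^p,\qquad u_j=N(\lambda_j)=F(X_j). \tag{A2}$$
Strong convexity gives a unique solution.

**Lemma 3.** *We have $\mathrm{Tr}A(\lambda_j)^{p+1}\le1$, $\|X_j\|_1\le2$ and $|u_k-u_0|\le\epsilon/4$.*

*Proof.* Let $E_j=\mathrm{Tr}|X_j|^{(p+1)/p}$. Then $E_0\le1$, and $E_j=\mathrm{Tr}A(\lambda_j)^{p+1}$ for $j\ge1$. Pair (A2) with $\lambda_j$ and apply Young's inequality:
$$\tau|\lambda_j|^2+E_j=\mathrm{Tr}[A(\lambda_j)X_{j-1}]\le\frac{E_j+pE_{j-1}}{p+1}.$$
Thus $E_j\le E_{j-1}$ and $\tau\sum_j|\lambda_j|^2\le1$. Hölder's inequality gives $\|X_j\|_1\le d^{1/(p+1)}\le2$. Finally, $|u_k-u_0|\le\tau\sum_j|\lambda_j|\le\sqrt{k\tau}=\epsilon/4$. ∎

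We store this sequence in a unit vector $b=b_\sigma$ of $\mathcal H=\mathbf C^d\otimes\mathcal R$, where $\mathcal R=\mathbf C^d\otimes\mathbf C^{2k+3}$. Let $X_j^\pm$ be the positive and negative parts of $X_j$. Attach a purification of $X_j^\pm/(2k+2)$ to the flag $|j,\pm\rangle$, add these vectors, and put the remaining weight on the last flag. With
$$Z_j=(2k+2)\big(|j,+\rangle\langle j,+|-|j,-\rangle\langle j,-|\big),$$
we have $X_j=\mathrm{Tr}_{\mathcal R}[Z_j|b\rangle\langle b|]$.

The following functions of an operator $\varrho$ on $\mathcal H$ do not depend on $\sigma$:
$$\hat u_j=F(\mathrm{Tr}_{\mathcal R}Z_j\varrho),\qquad \hat\lambda_j=\frac{\hat u_{j-1}-\hat u_j}{\tau},\qquad e_j=N(\hat\lambda_j)-\hat u_j .$$
At $\varrho=|b\rangle\langle b|$, they equal $u_j$, $\lambda_j$ and $0$, respectively.

### 3. Estimates in three norms

For a homogeneous polynomial $v=\sum_{|\beta|=s}v_\beta\xi_\beta$ with $v_\beta\in\mathbf C^{d^2}$, let $|v|_{\rm op}$ and $|v|_{\rm HS}$ be the operator and Hilbert–Schmidt norms of the matrix with columns $v_\beta$. Also define the seminorm
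$$|v|_{\rm col}=\Big\|\sum_\beta A(v_\beta)^\dagger A(v_\beta)\Big\|^{1/2}.$$
Symmetrizing a coefficient family increases none of these quantities.

For a polynomial without constant term, define each quantity by summing over the homogeneous parts. Write $|v|_s$ for the sum of the Hilbert–Schmidt norms in degrees $1,\dots,s$. We have
$$|v|_{\rm op},\ |v|_{\rm col}\le|v|_{\rm HS}\le d\,|v|_{\rm op}. \tag{A3}$$

**Lemma 4.** *Let $\lambda$ be real with $\mathrm{Tr}A(\lambda)^{p+1}\le1$. Write $N(\lambda+v)=N(\lambda)+Cv+R(v)$, where $C$ is the derivative. Then $0\le C\le\kappa I$. For every polynomial $v$ without constant term, $|Cv|_{\rm col}\le\kappa|v|_{\rm col}$, and*
$$|Cv|_{\rm col}\le\tfrac\tau8|v|_{\rm col}+\kappa\sqrt m\,|v|_{\rm op},\qquad |Cv|_s\le\tfrac\tau8|v|_s+\kappa\sqrt m\,|v|_{\rm op}. \tag{A4}$$
*If $|v|_{\rm col}\le1/B$, then*
$$|R(v)|_{\rm op}\le B|v|_{\rm col}|v|_{\rm op},\qquad |R(v)|_{\rm col}\le B|v|_{\rm col}^2. \tag{A5}$$
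*If $|v|_{s-1}\le1/B$, then*
$$|R(v)|_s\le B|v|_{s-1}^2. \tag{A6}$$

*Proof.* Put $T=A(\lambda)$ and order its eigenvalues by decreasing modulus. The $i$-th has modulus at most $i^{-1/(p+1)}$. For $h=0,\dots,n$, let $P_h$ project onto the eigenvectors with indices in $[2^h,2^{h+1})$. Then $\mathrm{rank}\,P_h\le2^h$ and $\|TP_h\|\le2^{-h/(p+1)}$.

The part of $N(\lambda+v)$ of degree $\ell\ge1$ in $v$ is a sum of $\binom p\ell(n+1)^{\ell+1}$ terms
$$F\big(Y_0A(v)Y_1\cdots A(v)Y_\ell\big), \tag{A7}$$
where $Y_i=T^{a_i}P_{h_i}$ and $\sum_ia_i=p-\ell$. In each term, select a factor with the smallest label $h_i=h$. Its trace norm times the operator norms of the other $Y_i$ is at most
$$2^h2^{-h(p-\ell)/(p+1)}\le2^{(\ell+1)/2}\le2^\ell .$$
Expand the selected factor in eigenvectors. The part of degree $\ell$ becomes a linear combination of *elementary terms*, with total absolute weight at most $\kappa^\ell$. These have the form (A7), with all $Y_i$ contractions and one of them a pure state $|\psi\rangle\langle\psi|$.

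Insert homogeneous polynomials $v_1,\dots,v_\ell$ into an elementary term. We use the inequalities
$$\sum_\beta|A(v_\beta)y|^2\le|v|_{\rm col}^2|y|^2,\qquad \sum_\beta|\langle\phi|A(v_\beta)y|^2\le|v|_{\rm op}^2|y|^2\quad(|\phi|\le1). \tag{A8}$$
The first is the definition, and the second follows from (2). Both remain valid when $y$ has an additional tensor factor.

Before symmetrization, each coefficient of the term is $F(|y\rangle\langle y'|)$, where $|y\rangle=Y_0\cdots|\psi\rangle$ and $\langle y'|=\langle\psi|\cdots Y_\ell$. Moreover,
$$A\big(F(|y\rangle\langle y'|)\big)=(I\otimes\langle y'|)\,W\,(I\otimes|y\rangle). \tag{A9}$$
We bound the three norms in turn.

- By $\|W\|\le1$ and repeated use of the first inequality in (A8), the column seminorm is at most $\prod_i|v_i|_{\rm col}$.
- The operator norm is the supremum, over unit $c$, of the Euclidean norm of the family $\langle y'|A(c)|y\rangle$. Use the second inequality in (A8) for the leftmost variable factor and the first for the others. This gives $|v_i|_{\rm op}\prod_{i'\ne i}|v_{i'}|_{\rm col}$ for one index $i$.
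- By (2), the Hilbert–Schmidt norm is at most $\prod_i|v_i|_{\rm HS}$.

Summing the geometric series over $\ell\ge2$ proves (A5). It also proves (A6), because in a product of at least two factors with total degree at most $s$, each factor has degree at most $s-1$. The case $\ell=1$ gives the two bounds by $\kappa$, and convexity gives $C\ge0$.

For (A4), there are two types of elementary term. The first has coefficients $\mathcal J_\psi Y_0A(v_\beta)\psi$. The matrix with columns $Y_0A(v_\beta)\psi$ has operator norm at most $|v|_{\rm op}$ and Hilbert–Schmidt norm at most $|v|_{\rm col}$. By the splitting of $\mathcal J_\psi$, this term has Hilbert–Schmidt norm at most $\sqrt\theta|v|_{\rm col}+\sqrt m|v|_{\rm op}$. By (A3), that suffices for both claims.

The second type has coefficients $F(|\psi\rangle\langle\psi|A(v_\beta)Y_1)$. By (A9) and the second inequality in (A8), its column seminorm is at most $|v|_{\rm op}$. The conjugates of its coefficients are $\mathcal J_\psi Y_1^\dagger A(v_\beta)^\dagger\psi$, so its Hilbert–Schmidt norm is at most $\sqrt\theta|v|_{\rm HS}+\sqrt m|v|_{\rm op}$. Multiply by the total weight $\kappa$ and use $\kappa\sqrt\theta=\tau/8$. ∎

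### 4. A polynomial of low degree

Let $\gamma=1/(2\kappa)$, $K_0=\lceil2(n+1)/(\gamma\tau)\rceil$ and $K=nK_0$. Introduce a scalar variable $\zeta$ and set $U_0=\hat u_0$. For $j=1,\dots,k$ and $0\le i<K$, define
$$\begin{aligned}
\Lambda_j^0&=\hat\lambda_j,\\
\Lambda_j^{i+1}&=\Lambda_j^i-\gamma\big[\tau\Lambda_j^i+N(\Lambda_j^i)-(1-\zeta)e_j-U_{j-1}\big],\\
U_j&=N(\Lambda_j^K)-(1-\zeta)e_j .
\end{aligned}$$
At $\zeta=1$, this is gradient descent for the equations (A2). Expand $U_k=\sum_\nu\zeta^\nu U_{k,\nu}(\varrho)$ and define
$$f=\sum_{\nu=0}^nU_{k,\nu}.$$
This is a real polynomial, independent of $\sigma$.

**Lemma 5.** *The degree of $f$ is at most $D_0=npk(K+1)$. For $b=b_\sigma$, we have $f(|b\rangle\langle b|)=u_k$, and $f(\varrho(\xi))$ agrees with $U_k(\varrho(\xi))|_{\zeta=1}$ through degree $n$ in $\xi$.*

*Proof.* Put $a_j^i=\Lambda_j^i-\hat\lambda_j$ and $V_j=U_j-\hat u_j$. Then $a_j^0=0$, $V_0=0$, and
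$$\begin{aligned}
a_j^{i+1}&=a_j^i-\gamma\big[\tau a_j^i+N(\hat\lambda_j+a_j^i)-N(\hat\lambda_j)+\zeta e_j-V_{j-1}\big],\\
V_j&=N(\hat\lambda_j+a_j^K)-N(\hat\lambda_j)+\zeta e_j .
\end{aligned}$$
These quantities vanish at $\zeta=0$, and $\zeta$ enters only through the products $\zeta e_j$. Their coefficients of $\zeta^\nu$ are therefore homogeneous of degree $\nu$ in the $e_j$, so they vanish to order $\nu$ at $\xi=0$. This proves the last two assertions.

After $h$ assignments, a coefficient of $\zeta^\nu$ has degree at most $\nu ph$ in $\varrho$. Indeed, $e_j$ has degree at most $p$. Every other contribution is a product of earlier coefficients whose $\zeta$-orders sum to $\nu\ge1$, times a polynomial of degree at most $p-1$. There are $k(K+1)$ assignments in total. ∎

### 5. Stability

Fix $\sigma$ and substitute (A1). Define
$$\eta=\frac{4(k+1)r}{\tau},\quad \Delta=\frac{21\kappa^2\eta}{\tau},\quad w=\frac{(k+1)\Delta}{\tau},\quad \chi=\frac{8\kappa\sqrt m\,w}{\tau}.$$
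Choose $r$ so that
$$B\chi=\frac{\kappa\eta}{w}=\frac{\tau^2}{21\kappa(k+1)}\le\frac\tau{72}. \tag{A10}$$
Then $r\le1$ and $r^{-2}\le m\,\mathrm{poly}(n,1/\epsilon)$.

The $\mu$-th component of the coefficient of $\xi_l$ in $\hat u_j$ is $r\langle l|A_\mu\otimes Z_j|b\rangle$. By (2) and $\|W\|\le1$, both $|\hat u_j-u_j|_{\rm op}$ and $|\hat u_j-u_j|_{\rm col}$ are at most $r\|Z_j\|\le\eta$. The same two quantities for $\hat\lambda_j-\lambda_j$ are at most $\eta$. By Lemma 4, those of $e_j$ are at most $3\kappa\eta$.

Let $C_j,R_j$ be given by Lemma 4 at $\lambda_j$. Put $v_j^i=\Lambda_j^i-\lambda_j$, $y_j=U_j-u_j$ and $g_j^i=R_j(v_j^i)-(1-\zeta)e_j$. These have no constant term in $\xi$, and
$$v_j^{i+1}=(1-\gamma\tau)v_j^i+\gamma\big[y_{j-1}-C_jv_j^i-g_j^i\big],\qquad y_j=C_jv_j^K+g_j^K. \tag{A11}$$

**Lemma 6.** *For every complex $\zeta$ with $|\zeta|\le2$, and all $i,j$,*
$$|v_j^i|_{\rm op}\le w,\qquad |v_j^i|_{\rm col}\le\chi,\qquad |y_j|_{\rm op}\le(j+1)\Delta,\qquad |y_j|_{\rm col}\le\tau\chi/2 .$$

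*Proof.* The bounds hold for $y_0$ and every $v_j^0$. We proceed in the order of the assignments. Whenever they hold for $v_j^i$, (A4), (A5) and (A10) give $|g_j^i|_{\rm op}\le10\kappa\eta$ and
$$|C_jv_j^i+g_j^i|_{\rm col}\le\tfrac\tau8\chi+\kappa\sqrt m\,w+B\chi^2+9\kappa\eta\le\tau\chi/2 .$$
Together with (A11), this propagates both column bounds.

For the operator norms, let $G=I-\gamma(C_j+\tau I)$, so that $0\le G\le(1-\gamma\tau)I$. Then
$$v_j^i=G^iv_j^0+\gamma\sum_{h<i}G^{i-1-h}(y_{j-1}-g_j^h).$$
This gives $|v_j^i|_{\rm op}\le\eta+(j\Delta+10\kappa\eta)/\tau\le w$. Since $0\le\gamma C_j\sum_{h<K}G^h\le I$, it also gives
$$|y_j|_{\rm op}\le|y_{j-1}|_{\rm op}+\kappa\eta+(1+\kappa/\tau)10\kappa\eta\le|y_{j-1}|_{\rm op}+\Delta.\qquad∎$$

### 6. Contraction in the Hilbert–Schmidt norm

**Lemma 7.** *At $\zeta=1$, we have $|y_k|_n\le\tau\chi$.*

*Proof.* We show by induction on $s=0,\dots,n$ that
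$$|y_j|_s\le\tau\chi\quad(j\ge sn),\qquad |v_j^i|_s\le3\chi\quad(j>sn,\ i\ge sK_0).$$
The case $s=0$ is trivial. For all indices, (A3) and Lemma 6 give the preliminary bounds $|v_j^i|_s\le d\chi$ and $|y_j|_s\le d\tau\chi/2$.

Assume the claim for $s-1$. Let $j>(s-1)n$ and $i\ge(s-1)K_0$. By (A6) and (A10), $|g_j^i|_s\le9B\chi^2\le\tau\chi/8$. Hence (A4) gives
$$|C_jv_j^i+g_j^i|_s\le\tfrac\tau8|v_j^i|_s+\tau\chi/4, \tag{A12}$$
and so
$$|v_j^{i+1}|_s\le(1-\tfrac78\gamma\tau)|v_j^i|_s+\gamma\big(|y_{j-1}|_s+\tau\chi/4\big).$$
Because $(1-\frac78\gamma\tau)^{K_0}\le1/(2d)$, it follows that
$$|v_j^i|_s\le\chi+2|y_{j-1}|_s/\tau\qquad(i\ge sK_0). \tag{A13}$$
Taking $i=K$ in (A12) now yields
$$|y_j|_s\le\tfrac14|y_{j-1}|_s+\tfrac38\tau\chi .$$
After at least $n$ such steps, $|y_j|_s\le4^{-n}d\tau\chi/2+\tau\chi/2\le\tau\chi$. This proves the first claim, and (A13) proves the second. ∎

### 7. Completion of the proof

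Lemma 6 and Cauchy's formula on $|\zeta|=2$ bound the operator norm of the nonconstant part of $U_{k,\nu}(\varrho(\xi))$ by $2^{-\nu}\tau w$. Hence
$$|f-u_k|_{\rm op}\le2\tau w\le\tau\chi .$$
By Lemmas 5 and 7, we also have $|f-u_k|_n\le\tau\chi$.

Take $L=\lceil4D_0/r^2\rceil$. For $s\le D_0$, we have $\binom Ls\ge(L/D_0)^s\ge(4/r^2)^s$. Using (A3) for the degrees above $n$, the total variance in Lemma 2 is at most
$$|f-u_k|_n^2+4^{-n}d^2|f-u_k|_{\rm op}^2\le2\tau^2\chi^2\le\epsilon^2/16 .$$

The operators of Lemma 2 are the same for all $\sigma\in\mathcal X$, and $\mathcal X$ is finite by compactness. By Lemma 3, the vectors $u_k(\sigma)$ are at mutual distance at least $\epsilon/2$. Lemma 1, applied to $b_\sigma^{\otimes L}$, gives
$$\log|\mathcal X|\le\log4+L\log\big(d^2(2k+3)\big)\le m_\epsilon\,\mathrm{poly}(n,1/\epsilon).\qquad∎$$

## Appendix B: Proof of Corollary 1

Put $a=\epsilon/5$, and let $\mathcal N$ be a maximal set of vectors $F(\rho)$ at mutual distance greater than $a$. Theorem 1 at accuracy $a$ gives $\log|\mathcal N|\le m_\epsilon\,\mathrm{poly}(n,1/\epsilon)$, after decreasing $c_0$.

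By the Johnson–Lindenstrauss lemma [18], a linear map $\Pi$ into dimension $O(a^{-2}\log(2|\mathcal N|))$ preserves all inner products in $\mathcal N$ within $a$. Define $z(\rho)=\Pi u$, where $u\in\mathcal N$ is nearest to $F(\rho)$. The kernel error is at most $3a$, and $|z|\le2$.

For the measurement, we use shadow tomography in the form of [19]. It estimates $S$ observables of norm at most one on $n$ qubits within $a'$, with failure probability $\delta'$, from $\log^2(2S)\,\mathrm{poly}(n,1/a',\log(1/\delta'))$ copies.

Apply it to $A(u)$, $u\in\mathcal N$, with $a'=a^2/2$ and $\delta'=\delta/2$. Select the $u$ that minimizes the estimate of $|u|^2-2u^TF(\rho)$, and output $\Pi u$. On success, $|u-F(\rho)|^2\le3a^2$. For two successful measurements, the kernel error is at most $4a+a=\epsilon$. ∎

## Appendix C: Proof of Theorem 2

Choose $\psi$ attaining $m(16\epsilon)$ and write $\mathcal J=\mathcal J_\psi$. There is a subspace $V\perp\psi$ of dimension $m'$ with $|\mathcal J\phi|^2>16\epsilon$ for all unit $\phi\in V$. Let $\rho_\phi$ be the pure state of $(\psi+\phi)/\sqrt2$. With $\omega,\omega'$ ranging over the fourth roots of unity,
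$$\mathcal J\phi=\frac12\sum_\omega\bar\omega F(\rho_{\omega\phi}),\qquad \langle\mathcal J\phi,\mathcal J\phi'\rangle=\frac14\sum_{\omega,\omega'}\omega\bar\omega'\,Q(\rho_{\omega\phi},\rho_{\omega'\phi'}). \tag{C1}$$

**(a)** Given a feature map $z$, define the odd function $Z(\phi)=\frac12\sum_\omega\bar\omega z(\rho_{\omega\phi})\in\mathbf C^D$. Its inner products differ from those in (C1) by at most $4\epsilon$.

Take a finite symmetric $1/4$-net $\{\phi_i\}$ of the unit sphere of $V$. Let $w_i(\phi)$ be the probability weights proportional to $\max(0,1/2-|\phi-\phi_i|)$. The function $\tilde Z(\phi)=\sum_iw_i(\phi)Z(\phi_i)$ is continuous and odd. Since $|\sum_iw_i\phi_i|\ge1/2$,
$$|\tilde Z(\phi)|^2\ge\Big|\mathcal J\sum_iw_i\phi_i\Big|^2-4\epsilon>0 .$$
By the Borsuk–Ulam theorem, a continuous odd map $S^{2m'-1}\to\mathbf R^{2D}$ without zeros requires $D\ge m'$.

**(b)** We use the following result of [5]. Two parties receive copies of pure states in $\mathbf C^{m'}$, which are either the same Haar random state or independent Haar random states. Deciding which with probability $2/3$ by interactive LOCC requires $\Omega(\sqrt{m'})$ copies.

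From $S$ copies of $\phi\in V$, a party can prepare $\bigotimes_{l=1}^S\rho_{\omega_le^{i\vartheta}\phi}$, averaged over a uniform common phase $\vartheta$, for any prescribed $\omega_l$. Indeed, this state is a binomial mixture over the number $s$ of registers containing $\phi$. Each component is the image of $\phi^{\otimes s}$ under a fixed isometry.

The parties can therefore estimate all sixteen terms in (C1) within $\epsilon$, with joint success probability $0.9$, by a constant number of runs of the assumed protocol. This estimates $|\langle\mathcal J\phi,\mathcal J\phi'\rangle|$ within $4\epsilon$, whatever their two phases are.

For equal states, this quantity exceeds $16\epsilon$. For independent states, its second moment is at most $1/m'\le\epsilon^2$, so it is at most $4\epsilon$ with probability at least $15/16$. Comparing the estimate with $10\epsilon$ decides the problem.

**(c)** Take $\rho_\phi$ with $\phi$ Haar random in $V$. The target is $\rho\mapsto g^TF(\rho)$, where $g$ is a standard Gaussian vector. Let $\mathcal U$ be the complex span of the $M$ training vectors $F(\rho_i)$. The conditional variance of the target at $\rho$ is $\mathrm{dist}(F(\rho),\mathcal U)^2$.

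By (C1), the Cauchy–Schwarz inequality and phase invariance,
$$\mathbf E\,\mathrm{dist}(F(\rho_\phi),\mathcal U)^2\ge\tfrac14\mathbf E\,\mathrm{dist}(\mathcal J\phi,\mathcal U)^2\ge4\epsilon(1-M/m').$$
The last step holds because $\mathbf E[\mathcal J\phi(\mathcal J\phi)^\dagger]$ has $m'$ eigenvalues above $16\epsilon/m'$. ∎

## Appendix D: Proof of Theorem 3

Here $W=((1-\alpha)I+\alpha\,\mathrm{SWAP})^{\otimes n}$, so $\|W\|=1$. The map $\mathcal E$ is the $n$-th tensor power of
$$X\mapsto(1-\alpha)X+\alpha\,\mathrm{Tr}(X)I .$$
This is $1+\alpha$ times a qubit depolarizing channel. On a pure input, its output has eigenvalues $1$ and $\alpha$.

King [20] proved that, for every $h\ge1$, the maximal output Schatten $h$-norm is multiplicative for the product of a depolarizing channel with any channel. With $h=\max(1,g)$, we obtain, for all $\psi$,
$$\mathrm{Tr}\,\mathcal E(\psi)^h\le(1+\alpha^h)^n\le e .$$
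Hence $m(\theta)\le e\,\theta^{-h}$, and Corollary 1 gives the upper bounds.

At $\psi=|0\rangle^{\otimes n}$, the eigenvalues are $\alpha^w$ with multiplicity $\binom nw$. They are at least $1/n$ for $w\le g$, so Theorem 2(a) gives the lower bound. That bound is polynomial in $n$ only if $g$ is bounded, which is the condition $\alpha\le n^{-\Omega(1)}$. ∎
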